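\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{The Lower Tail of the Origin-Invariant Cram\'er--von Mises Statistic Is Gaussian down to Probability $n^{-o(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small Cram\'er--von Mises statistic indicates that a point pattern is more even than a random one. We determine how improbable such values are under complete spatial randomness (CSR). For every $d\ge2$, the origin-invariant statistic satisfies
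\[
 -\log\Prob(n\bar\omega_d^2\le\varepsilon)\sim
 \frac{(\log(1/\varepsilon))^{2d-2}}{8\pi^{2d-2}((d-1)!)^2\,\varepsilon}
\]
whenever $\varepsilon\to0$ and $n\varepsilon/(\log n)^{2d-3}\to\infty$. The same holds for the classical single-corner statistic, and hence for the $L_2$ discrepancy of a random point set. The right side is the small-ball exponent of the Gaussian limit law. That law therefore gives the correct logarithm of every lower-tail probability of size $n^{-o(n)}$, including probabilities that are superexponentially small in $n$. The order $(\log n)^{2d-3}$ is optimal. In the plane it coincides with Roth's lower bound for the discrepancy of any point set. The upper bound combines an entropy expansion over digits with quadratic duality. The lower bound comes from a multicolour random walk that preserves Gaussian measure exactly.
\end{abstract}

\section{Introduction}\label{sec:intro}

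The Cram\'er--von Mises (CvM) statistic measures the squared $L^2$ distance between an empirical distribution function and its null value. Large values indicate lack of fit, and small values indicate a fit too good to have arisen by chance. In one dimension the limit law gives the interval $[0,\varepsilon]$ probability $\exp(-(1+o(1))/(8\varepsilon))$, while the statistic itself is never smaller than $1/(12n)$. The Gaussian approximation to the lower tail must therefore fail at probabilities of size $e^{-Cn}$.

For a pattern in a rectangle, Zimmerman \cite{Zimmerman} removed the dependence on the choice of origin by averaging over the four corners. Chiu and Liu \cite{ChiuLiu} studied related multivariate statistics. Mandap \cite{Mandap} defined the average $\bar\omega_d^2$ over all $2^d$ corners and derived its quadratic Gaussian limit. He also observed that regular patterns fall in the \emph{lower} tail. In one of his examples the observed value lies below all $50{,}000$ simulated null values. Simulation cannot say how significant such a value is, and weak convergence does not justify using the limit law so far into the tail.

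This paper determines the lower tail on the logarithmic scale, and finds the order at which the limit law ceases to describe it. The contributions are:

\begin{enumerate}
\item \textbf{Exact lower-tail asymptotics.} For every $d\ge2$ we find $\log\Prob(n\bar\omega_d^2\le\varepsilon)$, with its constant, throughout the range $(\log n)^{2d-3}/n\ll\varepsilon\ll1$ (Theorem~\ref{thm:main}). The result also covers the single-corner and Chiu--Liu statistics.
\item \textbf{Validity of the limit law beyond the exponential scale.} Exact and asymptotic lower-tail $p$-values have equivalent logarithms as long as these logarithms are $o(n\log n)$ (Corollary~\ref{cor:pvalue}). This is false for $d=1$.
\item \textbf{Optimality of the range.} The formula breaks down at a constant multiple of $(\log n)^{2d-3}/n$ (Proposition~\ref{prop:range}).
\item \textbf{A multicolour balancing lemma.} We balance arbitrary short vectors with $q$ colours, keeping track of both the Gaussian law of the partial sums and the leading constant in the entropy spent (Lemma~\ref{lem:colour}).
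\end{enumerate}

The extra factor $\log n$ has a simple source. At the end of the range the event constrains almost $n\log n$ coefficients of the empirical process, far more than the $dn$ coordinates of the sample. However, each coordinate has about $\log n$ relevant digits, and each coefficient can be assigned to one block of digits. Within a block there are $o(n)$ constraints on $n$ variables. Both halves of the proof use this division.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{The corner functionals as a Hilbert norm}

Write $P_0$ for uniform measure on a unit cube of any dimension. Under CSR, $X_1,\dots,X_n$ are iid with law $P_0$ on $[0,1]^d$. For a corner $c$, let $\mathrm{cornerLe}(c,x)$ be the box with opposite vertices $c$ and $x$. Put $\xi_n=\sum_i\delta_{X_i}-nP_0$. As in \cite{Mandap},
\[
 \omega_c^2=n^{-2}\int_{[0,1]^d}\xi_n(\mathrm{cornerLe}(c,x))^2\,dx,
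 \qquad \bar\omega_d^2=2^{-d}\sum_c\omega_c^2,
\]
and $D_2^{(S)}$ is the average of $\omega_c^2$ over the corners of even parity. For a finite signed measure $\xi$, define
\[
 \|\xi\|^2=2^{-d}\sum_c\int_{[0,1]^d}\xi(\mathrm{cornerLe}(c,x))^2\,dx,
\]
and let $\mathcal H_d$ be the completion in this norm. Then $\mathcal H_{d+1}=\mathcal H_d\otimes\mathcal H_1$ and $\|\delta_x-\delta_{x'}\|^2\le\sum_a|x_a-x'_a|$. We set
\[
 T=\|\xi_n\|^2=n^2\bar\omega_d^2,\qquad T_0=\int_{[0,1]^d}\xi_n([0,x])^2\,dx.
\]

\subsection{Cosine expansions}

Let $(\psi_k)$, $k\in\{0,1,\dots\}^m$, be the tensor basis of $L^2[0,1]^m$ formed from $1$ and $\sqrt2\cos(\pi jx)$, $j\ge1$. Every finite signed measure has the expansion $\xi=\sum_k\xi(\psi_k)\,\psi_kP_0$ in $\mathcal H_m$. For $m=1$ this is the sine series of $\xi([0,x])-x\,\xi([0,1])$, and the general case follows by taking tensor products. We have
\[
 \rho_k:=\|\psi_kP_0\|=\prod_{a=1}^m\rho(k_a),\qquad \rho(0)=3^{-1/2},\quad \rho(j)=(\pi j)^{-1}.
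\]
Group the indices according to which coordinates vanish. Within each of these $2^m$ groups, the vectors $\psi_kP_0$ are orthogonal.

Let $\mathcal K_x=\{k:\rho_k\ge1/x\}$. Comparison with integrals gives, for $x\ge2$,
\begin{equation}\label{eq:sums}
\begin{gathered}
 s_m(x):=\sum_{k\in\mathcal K_x}\rho_k=\frac{\log^mx}{\pi^mm!}+O(\log^{m-1}x),\\
 x^{-1}|\mathcal K_x|+x\sum_{k\notin\mathcal K_x}\rho_k^2=O(\log^{m-1}x).
\end{gathered}
\end{equation}
Indices with a zero coordinate contribute only to the error term of $s_m(x)$. The partial sums of $\sum_j\cos(2\pi jz)/j$ are bounded on compact subsets of $(0,1)$. Hence, uniformly on compact subsets of $(0,1)^m$,
\begin{equation}\label{eq:diag}
 \sum_{k\in\mathcal K_x}\rho_k\psi_k(z)^2=s_m(x)+O(\log^{m-1}x).
\end{equation}
For $m=0$ there is one index, $s_0(x)=1$, and the error terms in $s_m(x)$ and in \eqref{eq:diag} are absent.

\subsection{Scales}

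Throughout, $d\ge2$ is fixed and $n\to\infty$. Put $t=n\varepsilon$, $L=\log n$ and $\ell=\log(1/\varepsilon)$. The standing assumption is
\begin{equation}\label{eq:range}
 \varepsilon\to0,\qquad t/L^{2d-3}\to\infty.
\end{equation}
Define
\[
 \Lambda=\frac{\ell^{d-1}}{\pi^{d-1}(d-1)!},\quad
 M=\Psi_d(\varepsilon)=\frac{\Lambda^2}{8\varepsilon},\quad
 B=\frac{\Lambda}{2\varepsilon},\quad
 u=\frac nB=\frac{2t}{\Lambda},\quad
 \gamma=\frac{\ell^{d-2}}{u}.
\]
Here $M$ is the exponent to be established. The boxes that matter have volume about $1/B$ and contain about $u$ points, and $\gamma$ measures the number of constraints per digit. Under \eqref{eq:range},
\begin{equation}\label{eq:scales}
 \gamma\to0,\qquad u\to\infty,\qquad \log B\sim\ell,\qquad 4M=B\Lambda\asymp\gamma n\ell.
\end{equation}
Constants $C$ may depend on $d$ and, unless stated otherwise, on auxiliary parameters held fixed as $n\to\infty$.

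\subsection{Results used without proof}

We write $\KL$ for relative entropy, taken with respect to the uniform law unless another is named. We use the chain rule, Pinsker's inequality and the entropy inequality
\begin{equation}\label{eq:DV}
 \E_\mu f\le\KL(\mu\mid\nu)+\log\E_\nu e^f.
\end{equation}
We also use Hoeffding's inequality, Freedman's martingale inequality \cite{Freedman}, and the following results.
\begin{enumerate}
\item[(R1)] For vectors $v_1,\dots,v_N$ of Euclidean norm at most one, there are random signs $s_j$ such that every partial sum $\sum_{j\le i}s_jv_j$ is subgaussian with an absolute constant \cite{KRR}. After multiplication by an independent random sign, each partial sum is thus centered with covariance at most $CI$.
\item[(R2)] Any $N\ge2$ points in $\R^m$ have a two-colouring with imbalance at most $C_m(\log N)^{m-1/2}$ on all axis-parallel boxes \cite{Nikolov}. For every Borel probability measure $\nu$ on $[0,1]^m$, there are $N$ points whose counts in boxes anchored at the origin differ from $N\nu$ by at most $C_m(\log N)^{m-1/2}$ \cite{ABN}.
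\item[(R3)] If $(V_i)$ is a random walk with centered steps of variance one, $h\to\infty$ and $h^2=o(n)$, then $\log\Prob(\max_{i\le n}|V_i|\le h)\sim-\pi^2n/(8h^2)$ \cite{Mogulskii}.
\end{enumerate}

\section{Main results}\label{sec:results}

\subsection{The lower-tail formula and its range}

\begin{theorem}[Lower tail under CSR]\label{thm:main}
Let $d\ge2$, $\varepsilon\to0$ and $n\varepsilon/(\log n)^{2d-3}\to\infty$. Then
\begin{equation}\label{eq:main}
 -\log\Prob(n\bar\omega_d^2\le\varepsilon)\sim\Psi_d(\varepsilon)
 =\frac{(\log(1/\varepsilon))^{2d-2}}{8\pi^{2d-2}((d-1)!)^2\,\varepsilon}.
\end{equation}
The same holds with $\bar\omega_d^2$ replaced by any $\omega_c^2$ or by $D_2^{(S)}$.
\end{theorem}

The upper bound on the probability is proved in Sections~\ref{sec:tests}--\ref{sec:upper}, and the lower bound in Sections~\ref{sec:colour}--\ref{sec:finish}. Optimality of the range is elementary.

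\begin{proposition}[Optimality of the range]\label{prop:range}
For $n\ge d$ and $t\ge1$, either $\Prob(T\le t)=0$ or $\Prob(T\le4t)\ge n^{-3dn}$. Consequently there is $c_d>0$ such that, if $1\le n\varepsilon\le c_d(\log n)^{2d-3}$, then \eqref{eq:main} cannot hold at both $\varepsilon$ and $4\varepsilon$.
\end{proposition}

\begin{proof}
Suppose that some configuration has $T\le t$. Moving each coordinate of each point by at most $n^{-3}$ changes $\|\xi_n\|$ by at most $n(dn^{-3})^{1/2}\le\sqrt t$. The resulting configurations have probability at least $n^{-3dn}$. If $c_d$ is small enough, $\Psi_d(4\varepsilon)\ge4dn\log n$ in the stated range for large $n$.
\end{proof}

Roth's theorem \cite{Roth} gives $T\ge c(\log n)^{d-1}$ for every configuration. For Zimmerman's case $d=2$, Theorem~\ref{thm:main} therefore covers every order of magnitude above this bound.

\subsection{Local test functions}\label{sec:tests}

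Fix $\Theta>1$ and a large integer $q$. Put $K=\lfloor q/\log q\rfloor$ and $\eta=2K/(q-1)$. In the upper bound, limits are taken in the order $n\to\infty$, $q\to\infty$, $\Theta\to\infty$.

Let $V$ be the space of functions of integral zero in the span of $\sin(\pi jx)$, $1\le j\le K$. Choose an orthonormal basis $\phi_1,\dots,\phi_{K-1}$ of $V\subset L^2[0,1]$ with orthogonal derivatives, ordered by $\omega_k=\|\phi_k'\|_2$. Eigenvalue interlacing gives $\pi k\le\omega_k\le\pi(k+1)$. A $q$-adic interval $I$ has \emph{level} $b$ if $|I|=q^{-b}$. Define
\[
 \phi_{I,k}(x)=|I|^{-1/2}\phi_k\Bigl(\frac{x-\inf I}{|I|}\Bigr)\mathbf 1_I(x),
 \qquad \omega_{I,k}=\omega_k/|I|.
\]

\begin{lemma}[Near-orthogonality]\label{lem:riesz}
The Gram matrices of $(\phi_{I,k})$ and $(\phi_{I,k}'/\omega_{I,k})$ have spectrum in $[1-\eta,1+\eta]$.
\end{lemma}

\begin{proof}
Each system is orthonormal within a level. In either system, let $f$ and $g$ be linear combinations at levels $b<b'$. On each interval of level $b'$, the function $g$ has mean zero and $f$ is smooth. The piecewise derivative of $f$ has norm at most $\pi Kq^b\|f\|_2$. Poincar\'e's inequality gives $|\langle f,g\rangle|\le Kq^{b-b'}\|f\|_2\|g\|_2$. Summing over pairs of levels proves the claim, because $2\sum_{r\ge1}Kq^{-r}=\eta$.
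\end{proof}

For a $d$-tuple $e$ of pairs $(I_a,k_a)$, let $\phi_e$ be the tensor product of the $\phi_{I_a,k_a}$. Put $\omega_e=\prod_a\omega_{I_a,k_a}$ and $R_e=\prod_aI_a$. The \emph{shape} of $e$, or of $R_e$, is the vector $\bb$ of levels, and $|\bb|$ is the sum of its entries. Set
\[
 w_e=B^2/\omega_e^2,\qquad
 \mathcal E=\{e:\Theta^{-2}\le w_e\le\Theta^2\},\qquad
 \Sigma=\frac12\sum_{e\in\mathcal E}\log(1+w_e).
\]
Integration by parts gives $\xi_n(\phi_e)=(-1)^d\int\xi_n([0,x])\,\partial_1\cdots\partial_d\phi_e(x)\,dx$. Since $B^2t/(2n)=M$, Lemma~\ref{lem:riesz} yields
\begin{equation}\label{eq:bessel}
 \frac1{2n}\sum_{e\in\mathcal E}w_e\Bigl(\sum_{i=1}^n\phi_e(X_i)\Bigr)^2\le(1+\eta)^dM
 \qquad\text{on }\{T_0\le t\}.
\end{equation}
Shapes occurring in $\mathcal E$ satisfy $|\bb|=\log_qB+O(1)$. There are $O(\ell^{d-1})$ of them, and $O(\ell^{d-2})$ with a given last entry. In particular $|\mathcal E|=O(M)$.

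\begin{lemma}[Counting the test functions]\label{lem:weyl}
We have $\liminf_{\Theta}\liminf_q\liminf_n\Sigma/M\ge2$.
\end{lemma}

\begin{proof}
Let $H(s)=\frac12e^s\log(1+e^{-2s})\mathbf 1\{|s|\le\log\Theta\}$, so that $\int H\to\pi/2$ as $\Theta\to\infty$. There are $q^{|\bb|}$ boxes of shape $\bb$, and asymptotically $r^{d-1}/(d-1)!$ shapes with $|\bb|=r$. Therefore
\[
 \Sigma=(1+o(1))\frac{B(\ell/\log q)^{d-1}}{(d-1)!}
 \sum_{k_1,\dots,k_d}\ \sum_{r\in\Z}
 \frac{H\bigl(r\log q+\sum_a\log\omega_{k_a}-\log B\bigr)}{\omega_{k_1}\cdots\omega_{k_d}}.
\]
Fix $k_2,\dots,k_d$ and put $s=\log B-\sum_{a\ge2}\log\omega_{k_a}$. Suppose that $s$ is congruent modulo $\log q$ to a point of $[\log\log q,\log K-\log\log q]$. Since $\omega_k=\pi k+O(1)$, the sum over $k_1$ and $r$, with weights $1/\omega_{k_1}$, is then a Riemann sum tending uniformly to $\pi^{-1}\int H$ as $q\to\infty$.

The excluded residues form an arc of length $O(\log\log q)$. The weights $1/\omega_{k_2}$ give mass $O(\log\log q)$ to the corresponding values of $k_2$, while their total mass is asymptotic to $\pi^{-1}\log q$. Up to factors tending to one, we obtain $\Sigma\ge B\Lambda\pi^{-1}\int H=4M\pi^{-1}\int H$.
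\end{proof}

\subsection{Gram matrices on the lower-tail event}\label{sec:gram}

Let $D=-\log\Prob(T_0\le t)$. In proving $D\ge(1-o(1))M$ we may assume $D\le2M$. Let $\mu$ be the conditional law of the sample given $T_0\le t$, so that $\KL(\mu)=D$. Expectations in this subsection and the next are under $\mu$, unless CSR is named.

Write $X_i=(Z_i,Y_i)\in[0,1]^{d-1}\times[0,1]$, and let $Y_i^{(b)}$ be the fractional part of $q^bY_i$. Let $\mathcal E_{b,k}$ consist of those $e\in\mathcal E$ whose last pair is $(I,k)$ with $I$ of level $b$. Obtain $\tilde\phi_e$ from $\phi_e$ by replacing the last factor with $|I|^{-1/2}\mathbf 1_I$. Define matrices with rows indexed by $\mathcal E_{b,k}$:
\[
 (A_{b,k})_{e,i}=\sqrt{w_e/n}\;\tilde\phi_e(X_i),\qquad
 (\Gamma_{b,k})_{e,e'}=\sqrt{w_ew_{e'}}\,\langle\tilde\phi_e,\tilde\phi_{e'}\rangle.
\]
The matrix $A_{b,k}$ depends only on the $Z_i$ and the first $b$ base-$q$ digits of the $Y_i$. Its entries are $O(u^{-1/2})$, and its columns have squared norm $O(\gamma)$.

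\begin{lemma}[Local equidistribution]\label{lem:equi}
Fix $C_0>1$ and a continuous function $F$ on $[0,1]^d$. For a $q$-adic box $R$, let $F_R$ be $F$ rescaled to $R$ and extended by zero. Uniformly on $\{T_0\le t\}$,
\[
 \sum_{R:\ 1/C_0\le B|R|\le C_0}|\xi_n(F_R)|=o(n\ell^{d-1}).
\]
\end{lemma}

\begin{proof}
First let $F$ be a tensor product of smooth functions vanishing at $0$ and $1$. The argument for Lemma~\ref{lem:riesz} and \eqref{eq:bessel} gives $\sum_R|R|\,\xi_n(F_R)^2\le C_Ft$. There are $O(B\ell^{d-1})$ boxes in the required sum. By Cauchy--Schwarz it is $O(B\sqrt{\ell^{d-1}t})=O(n\ell^{d-1}u^{-1/2})$.

In general, approximate $F$ uniformly by a polynomial $Q$. Choose a function $0\le F^0\le1$ of the preceding type with integral close to one. The first case applies to $QF^0$. For the boxes of any one shape,
\[
 \sum_R\Bigl(\sum_i\delta_{X_i}+nP_0\Bigr)\bigl((1-F^0)_R\bigr)
 =2n\int(1-F^0)-\sum_R\xi_n(F^0_R).
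\]
Since $|F-QF^0|\le\|F-Q\|_\infty+\|Q\|_\infty(1-F^0)$, the remaining error is an arbitrarily small multiple of $n\ell^{d-1}$.
\end{proof}

The event $T_0\le t$ still permits tight clusters of points. The next proof uses entropy to show that they affect few matrix entries. We write $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$ for the trace and Hilbert--Schmidt norms.

\begin{lemma}[Empirical Gram matrices]\label{lem:gram}
We have $\sum_{b,k}\E\|A_{b,k}A_{b,k}^\top-\Gamma_{b,k}\|_{\rm tr}=o(M)$.
\end{lemma}

\begin{proof}
Fix a large integer $r_0$. Constants $C$ in this proof do not depend on it. Let $R_\bb(i)$ be the box of shape $\bb$ containing $X_i$, and let $N_\bb(i)$ count the points $X_j$ in it with $j<i$. Let $\mathbf e_a$ be the $a$th unit vector. For a shape occurring in $\mathcal E$, call $(i,\bb)$ \emph{good} if $R_\bb(i)$ contains at most $2nq^{-|\bb|}$ points and
\begin{equation}\label{eq:good}
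 N_{\bb+r\mathbf e_a}(i)\le q^{-r/2}N_\bb(i)\qquad\text{for all }a<d,\ r\ge r_0.
\end{equation}

\emph{Bad pairs are few.} By Lemma~\ref{lem:equi} with $F=1$, the first condition fails for $o(n\ell^{d-1})$ pairs. For the second, fix $a<d$. Divide the shapes into $O(\ell^{d-2})$ lines parallel to $\mathbf e_a-\mathbf e_d$, and parametrize one line by $s=b_a$.

Under CSR, condition on the earlier points, the other coordinates of $X_i$, and the first $s$ digits of its $a$th coordinate. By Markov's inequality, \eqref{eq:good} fails at $(s,r)$ with probability at most $q^{-r/2}$. Whether it fails is determined by the next $r$ digits. Working greedily from the left, we can cover all failing values of $s$ by disjoint intervals $[s,s+r)$, each of which witnesses a failure. Sum over the possible systems of intervals. If $\beta_i$ is the number of failing values on the line and $q\ge36$, this gives
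\[
 \E_{\rm CSR}[e^{\beta_i}\mid X_1,\dots,X_{i-1}]
 \le\Bigl(1+\sum_{r\ge r_0}(eq^{-1/2})^r\Bigr)^{C\ell}\le\exp(C\ell2^{-r_0}).
\]
By \eqref{eq:DV}, $\E\sum_i\beta_i\le D+Cn\ell2^{-r_0}$. Since $D=o(n\ell)$, the expected total number of bad pairs is at most $(C2^{-r_0}+o(1))n\ell^{d-1}$.

Let $A$ and $\Gamma$ be the direct sums of the $A_{b,k}$ and $\Gamma_{b,k}$. Obtain $A'$ by setting to zero the entries that belong to bad pairs. As $n\ell^{d-1}/u\asymp M$, we have $\|A\|_{\rm HS}^2\le CM$ and
\[
 \E\|AA^\top-A'A'^\top\|_{\rm tr}\le2\,\E\|A\|_{\rm HS}\|A-A'\|_{\rm HS}
 \le(C2^{-r_0/2}+o(1))M.
\]
Split the entries of $A'A'^\top-\Gamma$ according to the distance $r=\|\bb-\bb'\|_\infty$ between the shapes of their row and column.

\emph{Near entries, $r\le dr_0$.} A nonzero product $\tilde\phi_e\tilde\phi_{e'}$ equals $|R|^{-1}F_R$, where $R=R_e\cap R_{e'}$ and $F$ belongs to a fixed finite set of continuous functions. Each $R$ arises boundedly often. By Lemma~\ref{lem:equi}, the absolute values of the near entries of $AA^\top-\Gamma$ sum to $o(M)$. Replacing $A$ by $A'$ adds at most $(Cr_0^d2^{-r_0}+o(1))M$ in expectation. This sum bounds the trace norm of the near part.

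\emph{Far entries, $r>dr_0$.} The two shapes have the same last entry, and $|\bb|-|\bb'|=O(1)$. Hence $b'_a-b_a\ge r/d$ for some $a<d$. By \eqref{eq:good}, at most $n(1+Cuq^{-r/(2d)})$ ordered pairs of points are both good for $\bb$ and share boxes of both shapes. The squares of the corresponding entries of $A'A'^\top$ therefore sum to at most
\[
 Cnu^{-2}\bigl(1+uq^{-r/(2d)}\bigr).
\]
For $\Gamma$ the sum is at most $CB^2\sum_{R,R'}|R\cap R'|^2\le CBq^{-r/d}$. Summing over the pairs of shapes bounds the squared Hilbert--Schmidt norm of the far part by
\[
 CM\Bigl(\gamma+\sum_{r>dr_0}r^dq^{-r/(2d)}\Bigr).
\]
Its trace norm is at most $|\mathcal E|^{1/2}=O(\sqrt M)$ times its Hilbert--Schmidt norm. Let $n\to\infty$ and then $r_0\to\infty$.
\end{proof}

Lemma~\ref{lem:riesz} gives $\Gamma_{b,k}\succeq(1-\eta)^{d-1}\operatorname{diag}(w_e)$. The function $\log\det(I+\cdot)$ is $1$-Lipschitz in trace norm on positive semidefinite matrices. Thus
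\begin{equation}\label{eq:logdet}
\begin{aligned}
 \frac12\sum_{b,k}\E\log\det(I+A_{b,k}A_{b,k}^\top)&\ge(1-\eta)^{d-1}\Sigma-o(M),\\
 \sum_{b,k}\E\|A_{b,k}\|_{\rm HS}^2&\le2(1+\Theta^2)\Sigma+o(M).
\end{aligned}
\end{equation}

\subsection{The upper bound on the probability}\label{sec:upper}

\begin{proposition}[Upper bound]\label{prop:upper}
Under \eqref{eq:range}, $\Prob(T_0\le t)\le\exp(-(1-o(1))M)$.
\end{proposition}

\begin{proof}
\emph{Revealing the digits.} Let $\sigma_{b,i}$ be digit number $b+1$ of $Y_i$. Reveal all the $Z_i$, and then the digits in lexicographic order of $(b,i)$. Let $D_{b,i}$ be the relative entropy of the conditional law of $\sigma_{b,i}$. The chain rule gives $\sum_{b,i}\E D_{b,i}\le D$.

Using fresh auxiliary randomness, couple each $\sigma_{b,i}$ maximally with a uniform digit $\sigma^*_{b,i}$ that is independent of the past. Adding these variables to the filtration does not change the conditional laws of later digits. Only $O(n\ell)$ pairs $(b,i)$ have a level that occurs in $\mathcal E$. By Pinsker's inequality and $D=O(\gamma n\ell)$, the numbers $\epsilon_{b,i}=\mu(\sigma_{b,i}\ne\sigma^*_{b,i})$ have average tending to zero. Hence, summing over these pairs,
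\begin{equation}\label{eq:errors}
 \sum_{b,i}\bigl(\gamma\sqrt{\epsilon_{b,i}}+\gamma^{3/2}\bigr)=o(M).
\end{equation}

Let $J_\sigma$ be the subinterval of $[0,1]$ with first digit $\sigma$, and let $\bar\phi_k(\sigma)$ be the mean of $\phi_k$ on $J_\sigma$. Under a uniform digit, the $\bar\phi_k$ are centered and have Gram matrix at most $I$. By Poincar\'e's inequality their variances $\nu_k$ are at least $1-\eta$.

\emph{The dual vector.} Fix $(b,k)$, and denote the columns of $A_{b,k}$ by $a_1,\dots,a_n$. We suppress $(b,k)$ in the notation
\[
 \Pi_j=\Bigl(I+\sum_{i\ge j}a_ia_i^\top\Bigr)^{-1},\qquad
 h_j=a_j^\top\Pi_ja_j\le C\gamma,\qquad
 \zeta=\sum_j\Pi_ja_j\,\bar\phi_k(\sigma^*_{b,j}).
\]
The rank-one inversion formula gives $\Pi_{j+1}-\Pi_j=\Pi_ja_ja_j^\top\Pi_j/(1-h_j)$. Telescoping this identity and the corresponding determinants gives
\begin{equation}\label{eq:telescope}
 \sum_j\langle\Pi_ja_j,a\rangle^2\le|a|^2\quad\text{for all }a,\qquad
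 \log\det(I+A_{b,k}A_{b,k}^\top)=-\sum_j\log(1-h_j).
\end{equation}
Let $U=\sum_ia_i\phi_k(Y_i^{(b)})$. The left side of \eqref{eq:bessel} is $\frac12\sum_{b,k}|U|^2$. Define $g_{b,i}=\sum_k\langle\zeta,a_i\rangle\phi_k\in V$. The inequality $\frac12|U|^2\ge\langle\zeta,U\rangle-\frac12|\zeta|^2$ yields
\begin{equation}\label{eq:dual}
 D+(1+\eta)^dM\ge\sum_{b,i}\E\bigl[D_{b,i}+\bar g_{b,i}(\sigma_{b,i})\bigr]
 -\frac12\sum_{b,k}\E|\zeta|^2+\Delta,
\end{equation}
where $\bar g(\sigma)$ is the mean of $g$ on $J_\sigma$ and
\[
 \Delta=\sum_{b,i}\E\bigl[g_{b,i}(Y_i^{(b)})-\bar g_{b,i}(\sigma_{b,i})\bigr].
\]

\emph{The main terms.} Given the information available before level $b$, the matrices $A_{b,k}$ are fixed and the $\sigma^*_{b,j}$ are iid uniform. Expand $\bar g_{b,i}(\sigma_{b,i})$ according to the index $j$ in $\zeta$. Terms with $j>i$ have mean zero. The terms with $j=i$ contribute $\sum_k\nu_k\E h_i+O(\gamma\epsilon_{b,i})$. Those with $j<i$ sum to $f(\sigma_{b,i})$, where
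\[
 f(\sigma)=\sum_k\bar\phi_k(\sigma)\sum_{j<i}\langle\Pi_ja_j,a_i\rangle\bar\phi_k(\sigma^*_{b,j})
\]
is known before $\sigma_{b,i}$ is revealed. By \eqref{eq:telescope} and Hoeffding's inequality, each $f(\sigma)$ is subgaussian with variance parameter $O(\gamma)$. Also $\sum_\sigma f(\sigma)=0$. Therefore \eqref{eq:DV} and Taylor's formula give
\[
 \E[D_{b,i}+f(\sigma_{b,i})]\ge-\E\log\Bigl(\frac1q\sum_\sigma e^{-f(\sigma)}\Bigr)
 \ge-\frac12\sum_k\nu_k\,\E\sum_{j<i}\langle\Pi_ja_j,a_i\rangle^2-O(\gamma^{3/2}).
\]
Moreover $\E|\zeta|^2=\nu_k\E\sum_j|\Pi_ja_j|^2$. By \eqref{eq:errors}, the right side of \eqref{eq:dual} without $\Delta$ is at least
\[
 \sum_{b,k}\nu_k\,\E\sum_j\Bigl[h_j-\frac12a_j^\top\Pi_j\Bigl(I+\sum_{i>j}a_ia_i^\top\Bigr)\Pi_ja_j\Bigr]-o(M)
 \ge\frac{1-\eta}2\sum_{b,k}\E\sum_jh_j-o(M).
\]
By \eqref{eq:telescope}, \eqref{eq:logdet} and $h_j\le C\gamma$, this is at least $(1-\eta)^d\Sigma-o(M)$.

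\emph{The later digits.} Write $g=g_{b,i}$ and $J=J_{\sigma_{b,i}}$. Let $g^{(r)}$ be the mean of $g$ on the interval of level $r$ containing $Y_i^{(b)}$. The summand of $\Delta$ is $\sum_{r\ge1}\E[g^{(r+1)}-g^{(r)}]$. Given the past, the $r$th difference is a function of $\sigma_{b+r,i}$ with mean zero under the uniform law. Its absolute value is at most $(q^{-r}\int_Jg'^2)^{1/2}$. Pinsker's inequality and Cauchy--Schwarz give
\[
 |\Delta|\le\sum_{r\ge1}q^{-r/2}\sqrt{2D}\,\Bigl(\sum_{b,i}\E\int_Jg'^2\Bigr)^{1/2}.
\]
By \eqref{eq:telescope}, $\E\|g'\|_2^4=O(\gamma^2)$. Replacing $J$ by $J_{\sigma^*_{b,i}}$ thus changes $\E\int_Jg'^2$ by $O(\gamma\sqrt{\epsilon_{b,i}})$. The part of $g$ with $j=i$ has norm $O(\gamma)$, and the rest is independent of $\sigma^*_{b,i}$. Consequently
\[
 \E\int_Jg'^2\le\frac{\pi^2K^2}{q}\sum_k\E|a_i|^2+O\bigl(\gamma\sqrt{\epsilon_{b,i}}+\gamma^{3/2}\bigr).
\]
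With \eqref{eq:logdet} and \eqref{eq:errors}, this gives $|\Delta|\le C_\Theta\eta(M+\Sigma)+o(M)$, where $C_\Theta$ does not depend on $q$.

We have shown that
\[
 D+(1+\eta)^dM\ge(1-\eta)^d\Sigma-C_\Theta\eta(M+\Sigma)-o(M).
\]
Since $\eta\to0$ as $q\to\infty$, Lemma~\ref{lem:weyl} gives $\liminf D/M\ge1$.
\end{proof}

\subsection{A multicolour walk preserving Gaussian measure}\label{sec:colour}

For the lower bound we construct a law of small relative entropy under which $T$ is small. Its digits will be the colours in the next lemma. The idea of an exactly Gaussian-preserving walk is due to Liu, Sah and Sawhney \cite{LSS}, who treat signs. With $q>2$ colours a step has no inverse step, so we build the walk from cycles that use each colour once.

\begin{lemma}[Balanced colouring]\label{lem:colour}
Let $q$ be a power of two. Let $\chi_1,\dots,\chi_q\in\R^{q-1}$ have sum zero, and put $\tau=q^{-1}\sum_\sigma|\chi_\sigma|^2$. There are $\alpha_0,C>0$, depending only on these vectors, with the following property. For nonzero vectors $v_1,\dots,v_N$ in a Euclidean space with $|v_i|\le\alpha\le\alpha_0$, there are random colours $\sigma_i$ and random vectors $g_i,r_i$ such that
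\[
 \sum_{j\le i}v_j\otimes\chi_{\sigma_j}=g_i-g_0+r_i,\qquad 0\le i\le N.
\]
Each $g_i$ is standard Gaussian, $\E r_i=0$, $\Cov(r_i)\preceq C\alpha I$, and
\[
 \KL(\sigma_1,\dots,\sigma_N)\le\frac\tau8\sum_i|v_i|^2+C\alpha^{21/10}N.
\]
\end{lemma}

\begin{proof}
\emph{One step.} Let $0<a\le\alpha$, let $R=\alpha^{-1/10}$, and let $\varphi$ be the standard Gaussian density on $\R^{q-1}$. For a permutation $\varpi$ of the colours, put $x_r=x+a(\chi_{\varpi_1}+\dots+\chi_{\varpi_r})$, so that $x_q=x_0=x$. Define
\[
 F(x,\varpi)=(1-\alpha^{3/2})\prod_{r=0}^{q-1}\varphi(x_r)^{1/q}\,\mathbf 1\{|x_r|\le R\},
 \qquad
 p(x,\sigma)=\frac{\E_\varpi[F(x,\varpi)\mathbf 1\{\varpi_1=\sigma\}]}{\varphi(x)},
\]
where $\varpi$ is uniform. Rotating the cycle leaves $F$ unchanged. Therefore
\begin{equation}\label{eq:balance}
 \sum_\sigma\varphi(x-a\chi_\sigma)\,p(x-a\chi_\sigma,\sigma)=\varphi(x)\sum_\sigma p(x,\sigma).
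\end{equation}
Given $\varpi_1=\sigma$, the mean of $x_r-x$ is $a\chi_\sigma(q-r)/(q-1)$ for $r\ge1$. The mean of $q^{-1}\sum_r(x_r-x)$ is thus $a\chi_\sigma/2$. For $|x|\le R-1$, Taylor's formula gives
\begin{equation}\label{eq:rates}
 p(x,\sigma)=\frac{1-\alpha^{3/2}}q\Bigl(1-\frac a2\langle x,\chi_\sigma\rangle+O(\alpha^{9/5})\Bigr).
\end{equation}
The same expression is an upper bound for $|x|\le R$, and $p=0$ for $|x|>R$. Hence $\sum_\sigma p(x,\sigma)\le1$ for small $\alpha$.

From $x$, choose colour $\sigma$ and move to $x+a\chi_\sigma$ with probability $p(x,\sigma)$. With the remaining probability, \emph{defer} the choice and stay at $x$. By \eqref{eq:balance}, this step preserves $\varphi$. For $|x|\le R-1$ the deferral probability is $\alpha^{3/2}(1+O(\alpha^{3/10}))$.

Compare the outcome with a reference law that defers with probability $\alpha^{3/2}$ and otherwise chooses a uniform colour. Use $(1+z)\log(1+z)-z=z^2/2+O(|z|^3)$. For $|x|\le R-1$ the relative entropy is
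\[
 \frac{a^2}{8q}\sum_\sigma\langle x,\chi_\sigma\rangle^2+O(\alpha^{21/10}).
\]
It is at most $\log(q\alpha^{-3/2})$ for all $x$. For Gaussian $x$, its mean is therefore at most $\tau a^2/8+C\alpha^{21/10}$, and deferral has probability at most $C\alpha^{3/2}$.

\emph{Three passes.} Draw a standard Gaussian $g_0$ in the tensor product space. At time $i$, apply the step with $a=|v_i|$ to the component of $g_{i-1}$ in $v_i\otimes\R^{q-1}$. The orthogonal component is independent of this one and is unchanged, so $g_i$ is again standard Gaussian. The indices coloured in this pass contribute exactly $g_i-g_0$.

Repeat the procedure on the deferred indices, with a fresh Gaussian vector, the vectors $\alpha^{-1/2}v_i$, and the parameter $\alpha^{1/2}$. Its expected entropy cost is $O(\alpha\cdot\alpha^{3/2}N)$. In the original scale, its partial sums are centered with covariance at most $4\alpha I$. The expected number of indices deferred twice is $O(\alpha^{9/4}N)$.

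Colour these last indices by applying (R1) successively at the nodes of a binary tree with $q$ leaves. Along the path to a leaf $\sigma$, the vector $\chi_\sigma$ is the sum of the signed half-differences between the means of $\chi$ over sibling subtrees. The resulting partial sums are thus centered with covariance at most $C\alpha^2I$. This pass costs at most $\log q$ per index.

Let $r_i$ be the contribution of the last two passes. If the reference laws are used in the first two passes and uniform colours in the third, the final colours are iid uniform. The chain rule and monotonicity of relative entropy give the stated bound.
\end{proof}

\subsection{Sequences with small partial sums}\label{sec:sequence}

We now treat the first coordinate as time. Put $m=d-1$. For $y_1,\dots,y_n\in[0,1]^m$, let $S_i=\sum_{j\le i}(\delta_{y_j}-P_0)\in\mathcal H_m$.

\begin{proposition}[Sequences at the Gaussian cost]\label{prop:sequence}
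Assume \eqref{eq:range} and fix $\eta>0$. For large $n$ there is a law of $(y_1,\dots,y_n)$ with
\[
 \KL(y_1,\dots,y_n)\le(1+\eta)M,\qquad
 \frac1{n+1}\sum_{i=0}^n\E\|S_i\|^2\le(1+\eta)t,\qquad
 \E\|S_n\|^2\le\eta t.
\]
\end{proposition}

It suffices to take $\eta$ small and obtain these bounds with $C_d\sqrt\eta$ in place of $\eta$. Passing to subsequences, we treat two ranges separately.

\begin{proof}[Proof for $t\ge L^{2d}$]
Let $\kappa_k=\rho_k/u$ for $k\in\mathcal K_B\setminus\{0\}$, and $\kappa_k=0$ for $k\notin\mathcal K_B$. Put $\kappa_{k,i}=\kappa_k$, except that a nonzero $\kappa_k$ is replaced by $\kappa_k/\eta$ in the last $\lfloor1/\kappa_k\rfloor$ steps. Note that $1/\kappa_k\le n$. By \eqref{eq:sums},
\[
 \sum_k\kappa_k\sim\Lambda/u=4M/n=O(L^{-2}).
\]
For $k\ne0$, start from $s_{k,0}=0$ and set $f_i=\sum_k\kappa_{k,i}s_{k,i-1}\psi_k$. Draw $y_i$ from the density $1-f_i$ if $\|f_i\|_\infty\le\eta$, and uniformly otherwise. Update
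\[
 s_{k,i}=(1-\kappa_{k,i})s_{k,i-1}+\psi_k(y_i)-\E[\psi_k(y_i)\mid y_1,\dots,y_{i-1}].
\]
If the uniform alternative is never used, then $s_{k,i}=S_i(\psi_k)$.

For fixed $i$ and $y$, unrolling the recursion writes $f_i(y)$ as a sum of martingale differences bounded by $C\sum_k\kappa_k$. Each sampling density is at most $1+\eta$, so by orthonormality their total conditional variance is at most
\[
 C\sum_{j<i}\sum_k\kappa_k^2(1-\kappa_k)^{2(i-j-1)}\le C\sum_k\kappa_k.
\]
Freedman's inequality gives $\Prob(|f_i(y)|>\eta/2)\le2e^{-cL^2}$. The function $f_i$ has Lipschitz constant at most $n^C$. A union bound over a grid shows that the uniform alternative is ever used with probability at most $n^{-10}$. This event is negligible, since $\|S_i\|\le2n$.

For $\kappa_k>0$, the recursion gives
\[
 \E s_{k,i}^2\le\frac{1+\eta}{\kappa_k(2-\kappa_k)},\qquad
 \E s_{k,n}^2\le\frac{2\eta}{\kappa_k}.
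\]
For the other indices $\E s_{k,i}^2\le2n$. By \eqref{eq:sums}, these other indices and those with a zero coordinate contribute a vector of mean squared norm $O(u\ell^{m-1})=o(t)$. The remaining indices are orthogonal, and $\sum_{\kappa_k>0}\rho_k^2/(2\kappa_k)\sim u\Lambda/2=t$. This proves both bounds on the partial sums.

The relative entropy is at most $\frac{1+\eta}2\sum_{i,k}\kappa_{k,i}^2\E s_{k,i-1}^2$. The ordinary steps contribute at most $(1+3\eta)\frac n4\sum_k\kappa_k\sim(1+3\eta)M$. The steps with increased $\kappa_{k,i}$ contribute $O(|\mathcal K_B|)=o(M)$.
\end{proof}

When $M\gg n$, the function $f_i$ above is no longer small and $1-f_i$ is not a density. Lemma~\ref{lem:colour} replaces it.

\begin{proof}[Proof for $t\le L^{2d}$]
Here $\ell\sim L$ and $M\ge cn/L^2$. We use induction on $d$. Let $N$ be the least power of two that is at least $n^{1-\eta/2}$. We construct $n'=n-2N$ points $(z_i,\upsilon_i)\in[0,1]^p\times[0,1]$, where $p=d-2$. We then add $N$ points at each end.

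\emph{The first $p$ coordinates.} For $d=2$ there is nothing to choose. For $d\ge3$, apply the proposition in dimension $d-1$, with $n'$ points and with $t/L$ in place of $t$. This gives $z_1,\dots,z_{n'}$ at entropy cost $O(M/L)$. Their partial sums have mean squared norm $O(t/L)$, both on average and at time $n'$. In particular their mean empirical measure converges weakly to $P_0$.

\emph{Factoring the colours.} Fix a power of two $q$ with $\log q\ge1/\eta$. Let $P_I$ be the uniform law on an interval $I$. Let $\mathsf C$ be the covariance operator of $P_{J_\sigma}-P_0\in\mathcal H_1$ for a uniform digit $\sigma$. It has rank $q-1$. This random vector is a conditional expectation of $\delta_Y-P_0$ with $Y$ uniform, whose covariance has eigenvalues $(\pi j)^{-2}$. Hence
\[
 \tau:=\tr\mathsf C^{1/2}\le(1+\log q)/\pi.
\]
Identify the range of $\mathsf C$ with $\R^{q-1}$, and put $\chi_\sigma=\mathsf C^{-1/4}(P_{J_\sigma}-P_0)$. These vectors sum to zero and have mean squared norm $\tau$. Let $\mathsf C_I$ be $\mathsf C^{1/4}$ followed by rescaling of measures from $[0,1]$ to $I$. Then $\|\mathsf C_I\|_{\rm HS}^2=\tau|I|$, and disjoint intervals give orthogonal ranges.

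\emph{Factoring the locations.} Put $\theta=\Lambda/t$ and $b_*=\lfloor\log_qn\rfloor$. For $0\le b<b_*$, let $x_b=nq^{-b}$ and write
\[
 \delta_z=\sum_{k\in\mathcal K_{x_b}}\psi_k(z)\,\psi_kP_0+\varrho_b(z)\quad\text{in }\mathcal H_p.
\]
By \eqref{eq:sums}, $\|\varrho_b(z)\|^2\le CL^{p-1}/x_b$. For $p=0$ this remainder, and all terms arising from it, are absent. Define
\begin{align*}
 v_b(z)&=\sqrt\theta\,\Bigl(\bigl(\sqrt{\rho_k}\,\psi_k(z)\bigr)_{k\in\mathcal K_{x_b}},\ \sqrt{x_b}\,\varrho_b(z)\Bigr),\\
 \mathsf B_b(c,\varrho)&=\theta^{-1/2}\Bigl(\sum_{k\in\mathcal K_{x_b}}c_k\rho_k^{-1/2}\psi_kP_0+x_b^{-1/2}\varrho\Bigr).
\end{align*}
Then $\mathsf B_bv_b(z)=\delta_z$. Also $|v_b(z)|\le\alpha$, where
\[
 \alpha^2=C\theta L^p\asymp L^{2d-3}/t\longrightarrow0.
\]
By \eqref{eq:sums}, for large $n$,
\begin{equation}\label{eq:stagesum}
 \tau\sum_{b<b_*}s_p(x_b)=(1+o(1))\frac{\tau}{\log q}\,\frac{L^{p+1}}{\pi^p(p+1)!}\le(1+2\eta)\Lambda.
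\end{equation}

\emph{Choosing the last coordinate.} Proceed through $b=0,\dots,b_*-1$. For each interval $I$ of level $b$, consider in their original order the $N_I$ indices whose last coordinate has been assigned to $I$. Choose their next digits by Lemma~\ref{lem:colour}, with vectors $v_b(z_i)$ and fresh randomness. For the second component of $v_b$, use the span of the corresponding $\varrho_b(z_i)$, which has dimension at most $N_I$. Choose all digits after the first $b_*$ independently and uniformly.

By \eqref{eq:diag}, the bound $\psi_k^2\le2^p$, and weak convergence of the mean empirical measure of the $z_i$,
\[
 \sum_{b,i}\E|v_b(z_i)|^2\le\theta n\Bigl(\sum_bs_p(x_b)+o(L^{p+1})\Bigr).
\]
Since $\theta n\Lambda/8=M$ and $\alpha^2nL\asymp M$, the total entropy so far is at most $(1+2\eta+o(1))M$.

The map $\mathsf B_b\otimes\mathsf C_I$ sends $v_b(z_i)\otimes\chi_\sigma$ to $\delta_{z_i}\otimes(P_{I'}-P_I)$, where $I'$ is the chosen subinterval. On the spaces used above,
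\begin{equation}\label{eq:HS}
 \sum_{I\text{ of level }b}\|\mathsf B_b\otimes\mathsf C_I\|_{\rm HS}^2
 \le\frac\tau\theta\sum_I|I|\Bigl(s_p(x_b)+\frac{N_I}{x_b}\mathbf 1\{p\ge1\}\Bigr)
 \le\frac\tau\theta\bigl(s_p(x_b)+\mathbf 1\{p\ge1\}\bigr).
\end{equation}
Let $G_i$ be the sum over $(b,I)$ of the images of the Gaussian states after the indices up to $i$ have been processed. Each state is standard Gaussian given the earlier levels. Different levels are therefore orthogonal in expectation, and \eqref{eq:stagesum} and \eqref{eq:HS} give
\[
 \E\|G_i\|^2\le(1+2\eta+o(1))t.
\]
Telescoping over the levels gives
\begin{equation}\label{eq:middle}
 \sum_{j\le i}\bigl(\delta_{(z_j,\upsilon_j)}-P_0\bigr)=G_i-G_0+R_i.
\end{equation}
The remainder $R_i$ has three parts. The images of the errors in Lemma~\ref{lem:colour} are conditionally centered, so their sum has mean squared norm $O(\alpha t)$. The final uniform digits contribute mean squared norm at most $nq^{-b_*}\le q$. The third part is $\sum_{j\le i}(\delta_{z_j}-P_0)\otimes P_0$. Thus $\E\|R_i\|^2=o(t)$, both on average and at $i=n'$.

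\emph{Correcting the two ends.} It remains to remove $G_0$ from \eqref{eq:middle}, and $G_{n'}$ from the final sum. Write $G_i=G_i^\flat+G_i^\sharp$. Here $G_i^\flat$ keeps the levels with $q^b\le n^{1-\eta}$ and, at those levels, the cosine coordinates with $k\in\mathcal K_{x_bn^{-\eta}}$. By \eqref{eq:sums} and the calculation in \eqref{eq:HS}, $\E\|G_i^\sharp\|^2\le C_d\eta t$.

The measure $G_i^\flat$ has total mass zero and has a density. The contribution of level $b$ to this density at a given point is centered Gaussian, with standard deviation at most
\[
 Cq^b\theta^{-1/2}\Bigl(\sum_{k\in\mathcal K_{x_bn^{-\eta}}}\rho_k^{-1}\Bigr)^{1/2}\le n^{1-\eta}L^C.
\]
The density is a step function with at most $n$ steps in the last variable, and a cosine polynomial of degree at most $n$ in each other variable. Gaussian tails and a union bound over a grid show that, outside an event of probability $n^{-10}$, both $NP_0+G_0^\flat$ and $NP_0-G_{n'}^\flat$ are positive measures. On the exceptional event, choose the additional points uniformly. Its contribution is negligible.

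Otherwise use (R2) to approximate each of these two measures by $N$ points. Every corner box is a signed combination of at most $2^m$ anchored boxes. The squared errors in $\mathcal H_m$ are therefore $O(L^{2m-1})=O(L^{2d-3})=o(t)$. Place the first set before the constructed sequence and the second after it.

Order each added set by repeated halving, using the colourings in (R2) and adjusting them to have equal halves. At any depth, the box counts of a part differ from its proportional share by $O(L^m)$, because earlier errors are halved at each step. A prefix is a union of $O(L)$ parts. The partial sums inside the two added blocks thus have mean squared norm at most $L^C$. These blocks occupy a fraction $O(n^{-\eta/2})$ of the sequence and are negligible in the average.

Finally, replace each added point by a uniform point in its cell of the grid of side $n^{-2}$. There are finitely many possible lists of cells, so they can be chosen measurably. Partial sums change by $O(1)$ in norm, and the added points have conditional relative entropy at most $4mNL=o(M)$.

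Up to errors of mean squared norm $o(t)$, on average over $i$ and at the final time, the complete sequence satisfies
\[
 S_{N+i}=G_i-G_0^\sharp\quad(0\le i\le n'),\qquad S_n=G_{n'}^\sharp-G_0^\sharp.
\]
The triangle inequality gives the required bounds.
\end{proof}

\subsection{Proof of the lower-tail formula}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each statistic in the theorem is at least $\min_c\omega_c^2$, and all corner functionals have the same law. Proposition~\ref{prop:upper} and a union bound give the upper bound on each probability. In particular, for fixed $x>0$,
\begin{equation}\label{eq:allx}
 \Prob(T\le xt)\le\exp\bigl(-(1/x-o(1))M\bigr).
\end{equation}

For the lower bound, let $U_1<\dots<U_n$ be the ordered first coordinates, with $U_0=0$ and $U_{n+1}=1$. Under CSR, the attached vectors $y_1,\dots,y_n$ are iid uniform and independent of $U$. Put $h^2=t/\sqrt\ell$. Let $\mathcal U$ be the event that the numbers $U_i-i/(n+1)$, $0\le i\le n+1$, have range at most $6h/n$.

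Represent $U_i$ as $E_i/E_{n+1}$, where $E_i$ is a sum of $i$ standard exponential variables. Then $\max_{i\le n+1}|E_i-i|\le h$ implies $\mathcal U$. By (R3), $-\log\Prob(\mathcal U)=O(n/h^2)=o(M)$. The event $\mathcal U$ is invariant under cyclic shifts of the $n+1$ spacings, so each spacing has conditional mean $1/(n+1)$.

Draw $U$ conditionally on $\mathcal U$, draw $(y_i)$ independently from Proposition~\ref{prop:sequence}, and label the points in uniformly random order. This law $\mu$ has $\KL(\mu)\le(1+\eta+o(1))M$. Decompose
\[
 \xi_n=\sum_i\delta_{U_i}\otimes(\delta_{y_i}-P_0)+\Bigl(\sum_i\delta_{U_i}-nP_0\Bigr)\otimes P_0.
\]
The second term has squared norm $O(h^2)=o(t)$. The first has squared norm
\[
 \frac12\sum_{i=0}^n(U_{i+1}-U_i)\bigl(\|S_i\|^2+\|S_n-S_i\|^2\bigr).
\]
Hence $\E_\mu T\le(1+C_d\sqrt\eta)t$. Since $\eta$ is arbitrary, \eqref{eq:DV} gives, under CSR,
\begin{equation}\label{eq:laplace}
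 \E e^{-MT/t}\ge e^{-(2+o(1))M}.
\end{equation}

By \eqref{eq:allx}, the event $x\le T/t\le x'$ contributes at most $\exp(-(x+1/x'-o(1))M)$ to this expectation. The event $T>3t$ contributes at most $e^{-3M}$. Since $x+1/x>2$ for $x\ne1$, a sufficiently fine finite partition shows that $\{|T/t-1|>\eta\}$ is negligible in \eqref{eq:laplace}. Therefore
\[
 \Prob(T\le(1+\eta)t)\ge e^{(1-\eta)M}e^{-(2+o(1))M}=e^{-(1+\eta+o(1))M}.
\]
Replace $t$ by $t/(1+\eta)$ and let $\eta\downarrow0$. This proves \eqref{eq:main}.

Finally, $\bar\omega_d^2$ is an average of $2^d$ variables distributed as $\omega_c^2$, and of two variables distributed as $D_2^{(S)}$. At least one term of an average is no larger than the average. The lower bound thus transfers to these statistics with the loss of a constant factor.
\end{proof}

\section{Comparison with the asymptotic null law}\label{sec:null}

By \cite{Mandap}, $n\bar\omega_d^2$ converges in distribution to a weighted sum $Q_d$ of independent chi-square variables. Define the exact and asymptotic lower-tail $p$-values by
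\[
 p_n(\varepsilon)=\Prob(n\bar\omega_d^2\le\varepsilon),\qquad p_\infty(\varepsilon)=\Prob(Q_d\le\varepsilon).
\]

\begin{corollary}[Logarithmic accuracy of the limit law]\label{cor:pvalue}
Let $d\ge2$. If $p_\infty(\varepsilon_n)\to0$ and $-\log p_\infty(\varepsilon_n)=o(n\log n)$, then
\[
 \log p_n(\varepsilon_n)\sim\log p_\infty(\varepsilon_n).
\]
The condition $o(n\log n)$ cannot be replaced by $O(n\log n)$.
\end{corollary}

\begin{proof}
The law of $Q_d$ is continuous and gives positive mass to every interval $[0,\varepsilon]$. For any sequence $\varepsilon\to0$, we can therefore choose sample sizes satisfying \eqref{eq:range} along which $p_n(\varepsilon)/p_\infty(\varepsilon)\to1$. Theorem~\ref{thm:main} gives $-\log p_\infty(\varepsilon)\sim\Psi_d(\varepsilon)$. For $\varepsilon\to0$, the condition $\Psi_d(\varepsilon)=o(n\log n)$ is equivalent to \eqref{eq:range}. The two assertions now follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:range}.
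\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Summary of established results}

Propositions~\ref{prop:upper} and~\ref{prop:sequence} show that reducing the squared discrepancy of $n$ random points to $t$ costs asymptotically $\Psi_d(t/n)$ in relative entropy. Theorem~\ref{thm:main} is also a volume estimate. It gives the logarithmic asymptotics of the measure of the $n$-point configurations whose unnormalized $L_2$ discrepancy is at most $s$, for $(\log n)^{d-3/2}\ll s\ll\sqrt n$. For example, for every fixed $a>0$,
\[
 \lim_{n\to\infty}\frac1n\log\Prob\bigl(\sqrt{T_0}\le a(\log n)^{d-1}\bigr)
 =-\frac1{8\pi^{2d-2}((d-1)!)^2a^2}.
\]
Thus even the large-deviation rate at speed $n$ is exactly the Gaussian one.

\subsection{Relationship to the literature}

The function $\Psi_d$ is known from Gaussian small-ball theory. Cs\'aki \cite{Csaki} obtained it for the Brownian sheet, and Karol', Nazarov and Nikitin \cite{KNN} treated general tensor-product covariances. What is new here is its validity for finite samples, together with the range.

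For the single-corner statistic, Cotterill and Cs\"org\H o \cite{Cotterill} give an error $O(1/n)$ for the limiting distribution function. This determines only probabilities much larger than $1/n$. Strong approximation goes further, but its error must be smaller than $\sqrt t$ outside an event of probability $e^{-M}$. Even Tusn\'ady's planar coupling \cite{Tusnady} then reaches only $M\le n^{1/3+o(1)}$. Doerr \cite{Doerr} bounds the lower tail of the star discrepancy at its typical scale.

Polylogarithmic discrepancy can be obtained by thinning or slightly modifying a random sample \cite{DFGR,EJJ,SV}. Wei \cite{Wei} proves an exponentially reliable lower bound for the colouring discrepancy of random planar sets. These works concern orders of magnitude in the supremum norm and do not determine the probability in \eqref{eq:main}.

The use of nearly orthogonal functions on boxes of fixed volume goes back to Roth \cite{Roth}. The dual argument in Section~\ref{sec:upper} is a discrete linear-quadratic version of the control representation of entropy \cite{BD,Lehec}. The linear feedback in the first half of Section~\ref{sec:sequence} is related to the self-balancing walk \cite{ALS}. Lemma~\ref{lem:colour} builds on \cite{LSS} and \cite{KRR}.

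\subsection{Limitations and future work}

\begin{enumerate}
\item \textbf{The critical scale.} We do not determine the rate when $n\varepsilon$ is a fixed multiple of $(\log n)^{2d-3}$. In particular, it remains open whether \eqref{eq:main} stays exact for sufficiently large fixed multiples.
\item \textbf{Numerical calibration.} The result concerns logarithms of probabilities and carries no explicit error bound. It should not be used as a numerical $p$-value at small sample sizes.
\item \textbf{Dimension.} The dimension is fixed throughout, and the constants in the proofs depend on it.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

In every dimension $d\ge2$, the lower tail of the origin-invariant CvM statistic has the logarithmic asymptotics of its Gaussian limit down to probabilities $n^{-o(n)}$, and the agreement fails at probabilities $n^{-Cn}$. The same is true of the classical multivariate statistic. The limit law therefore measures the evidence carried by a regular pattern correctly, on the logarithmic scale, well beyond the range that simulation can reach.

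\end{document}
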